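\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\mkvc{\textsc{max $k$-vertex cover}}
\def\opt{\mathrm{opt}}
\def\E{\mathbb{E}}
\def\pE{\widetilde{\mathbb{E}}}
\def\Inf{\mathrm{Inf}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{\textbf{Unique-Games-optimal approximation of maximum $k$-vertex cover in hypergraphs of large fixed rank}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For every sufficiently large fixed~$r$ and every $\varepsilon>0$, we give a randomized polynomial algorithm for \mkvc{} in hypergraphs of rank~$r$ with ratio $1-(1-\frac{1}{r-1})^r-\varepsilon$. \textit{This ratio is optimal under the Unique Games Conjecture.} The best previous ratio, obtained by linear programming in 1999, was $1-(1-\frac1r)^r$; we also beat it for every fixed $r\geqslant 3$. When the hypergraph comes with $r$ color classes, as bipartite graphs do for $r=2$, the best possible ratio under the same conjecture is $1-1/e+\Theta(1/\sqrt r)$ as $r$ grows.
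\end{abstract}

\section{Introduction}\label{intro}

An instance of \mkvc{} consists of a hypergraph $H=(V,E)$ with nonnegative edge weights and an integer $k\leqslant|V|$. One looks for $k$ vertices meeting edges of largest total weight. The hypergraph has \emph{rank}~$r$ if its edges have at most $r$ vertices. In the language of set systems, this is maximum coverage where each element lies in at most $r$ sets.

The greedy algorithm has ratio $1-1/e$. This is best possible for unbounded rank unless $\mathbf P=\mathbf{NP}$~\cite{feige}, and greedy does no better on bipartite graphs~\cite{bkl}. By linear programming, Ageev and Sviridenko~\cite{as} obtained
$$
\gamma_r=1-\left(1-\frac1r\right)^r .
$$
For graphs, semidefinite programming beats $\gamma_2=3/4$~\cite{fl} and reaches~$0.92$~\cite{rt,man}, while the Unique Games Conjecture (UGC)~\cite{khot} rules out ratios above about~$0.929$~\cite{aust}. For $r\geqslant3$ we know of no published improvement on~$\gamma_r$. For $r=3$, beating $7/8$ is \textbf{NP}-hard~\cite{ckl}. Raghavendra's theorem on constraint satisfaction~\cite{rag} does not allow a cardinality constraint, and its extension in~\cite{gl} loses factors depending on~$r$.

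Our starting point is the paper of Paschos~\cite{paschos}, who proposes to use \mkvc{} for comparing the power of algorithmic methods. He works in bipartite graphs, where the two color classes let a combinatorial algorithm reach~$0.7$ (see~\cite{beps} for~$0.821$) and let linear programming reach~$8/9$~\cite{cmps}. A bipartite graph has two useful features: bounded rank, and color classes. We ask \textit{how far beyond greedy each of these features can take a polynomial algorithm, whatever its method}.

For bounded rank we find the exact answer, under UGC, for all but finitely many~$r$. Set
$$
\alpha_r=1-\left(1-\frac1{r-1}\right)^r .
$$
For every fixed $r\geqslant r_0$, a randomized algorithm achieves $\alpha_r-\varepsilon$ (Theorem~\ref{main}), and under UGC it is \textbf{NP}-hard to achieve $\alpha_r+\varepsilon$ (Theorem~\ref{hard}). Up to $O(r^{-2})$, the advantage over greedy is $3/(2er)$, three times that of~$\gamma_r$. The algorithm extends to \textsc{max $r$-sat} with at most $k$ true variables, again for $r\geqslant r_0$ (Corollary~\ref{sat}). We do not compute the absolute constant~$r_0$. Some restriction is needed, since $\alpha_2=1$. For smaller ranks our algorithmic result is only that $\gamma_r$ can be strictly improved (Theorem~\ref{small}).

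Color classes are worth more. With $r$ given classes and $r$ large, the advantage over greedy is of order $1/\sqrt r$, and under UGC this order is optimal (Theorem~\ref{partite}). We claim no new ratio for bipartite graphs themselves.

Here is the idea behind~$\alpha_r$. In the worst case for linear programming, each vertex is taken with probability $1/r$ and each edge is covered exactly once. The vertices of an edge are then negatively correlated, and a semidefinite program can exploit this. To hide these correlations while still covering the edge, the probabilities must rise to $1/(r-1)$. The difficulty is that a rounding which gains from negative correlations loses from positive ones. We damp the correlations so that, to first order, this loss exactly cancels the gain from the larger probabilities. We then show that the higher-order terms do no harm.

The tools have known origins. Conditioning followed by Gaussian thresholds is due to Raghavendra and Tan~\cite{rt} (see also~\cite{brs}), and damping is a form of Zwick's outward rotation~\cite{zwick}. A pairwise independent worst case also occurs for \textsc{max 3-sat}~\cite{kz}. Our hardness proof is a direct use of the method of Austrin and Mossel~\cite{am}. The main new part is the choice of the damping and its exact analysis.

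\section{Preliminaries}\label{prelim}

Write $w_e$ for the weight of an edge~$e$, $\delta(K)$ for the weight covered by $K\subseteq V$, and $\opt$ for the optimum. Ratios of randomized algorithms are in expectation, and running times are polynomial for fixed $r$ and~$\varepsilon$.

A \emph{pseudo-distribution of level~$d$} is a linear functional $\pE$ on the polynomials of degree at most $2d$ in variables $(X_v)_{v\in V}$, taken modulo $X_v^2=X_v$, such that
$$
\pE[1]=1,\qquad \pE[P^2]\geqslant0\ \ (\deg P\leqslant d),\qquad \pE\Big[P^2\Big(k-\sum_vX_v\Big)\Big]\geqslant0\ \ (\deg P<d).
$$
We use the following standard facts~\cite{brs,rt}. On any $d$ variables, $\pE$ is the expectation of a true distribution on $\{0,1\}^d$. The marginals $x_v=\pE[X_v]$ sum to at most~$k$, and the matrix $C_{uv}=\pE[X_uX_v]-x_ux_v$ is positive semidefinite. Conditioning on the value of a variable gives a pseudo-distribution of level $d-1$. For fixed $d\geqslant r$, maximizing
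\begin{equation}\label{sdp}
\sum_{e\in E}w_e\,\pE\Big[1-\prod_{v\in e}(1-X_v)\Big]
\end{equation}
is a semidefinite program of polynomial size and of value at least~$\opt$. It is bounded, and strictly feasible when $k>2d$. As usual, we ignore the arbitrarily small numerical errors made in solving it and in sampling.

Let $g,g'$ be independent standard Gaussians and $\phi$ their density. For $0<x<1$, put $\sigma(x)=\sqrt{x(1-x)}$ and define $t(x)$ by $\Pr[g>t(x)]=x$. A \emph{damping function} is a map $\nu:[0,1]\to[0,1)$ that vanishes outside $[\frac1{8r},1-\frac1{8r}]$. We call $x$, and any variable of marginal~$x$, \emph{active} if $\nu(x)>0$. For inactive~$x$, let $h_x$ be the constant function~$x$. For active~$x$, with $\nu=\nu(x)$ and $t=t(x)$, let
$$
h_x(g)=\Pr_{g'}\left[\nu g+\sqrt{1-\nu^2}\,g'>t\right].
$$
Differentiating $\E h_x(g+m)=\Pr[g>t-\nu m]$ at $m=0$ gives
\begin{equation}\label{moments}
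\E h_x(g)=x,\qquad \E h_x'(g)=\nu\phi(t),\qquad \E h_x''(g)=\nu^2t\phi(t).
\end{equation}

The analysis looks at one edge at a time. An edge is described by a random vector $X\in\{0,1\}^r$, padded with zeros if it has fewer than $r$ vertices. To any such vector we attach the following parameters, where $\E[\,\cdot\,;A]$ means $\E[\,\cdot\,\mathbf 1_A]$:
\begin{itemize}
\item $x_i=\E X_i$, $\sigma_i=\sigma(x_i)$, $h_i=h_{x_i}$ and $C_{ij}=\E[X_iX_j]-x_ix_j$;
\item $(g_i)$, for active~$i$: jointly Gaussian standard variables with correlations $\rho_{ij}=C_{ij}/(\sigma_i\sigma_j)$;
\item $Z=\sum_iX_i$ and $s=\E Z$;
\item $c=\Pr[Z\geqslant1]$: the contribution of the edge to~(\ref{sdp}), per unit weight; note that $s-c=\E(Z-1)_+$;
\item $U=\E\prod_i(1-h_i(g_i))$: the probability that our rounding misses the edge;
\item $\omega=\E[Z;Z>\sqrt r]$: the part of $s$ due to outcomes that cover the edge many times.
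\end{itemize}

\section{The damped rounding algorithm~\ldots}\label{algo}

Fix a damping function~$\nu$, a small constant $\eta\in(0,1)$, and $T=\lceil2r/\eta^2\rceil$. If $k$ is below a constant~$k_0$, we try all solutions. Otherwise we proceed as follows.
\begin{enumerate}
\item Maximize~(\ref{sdp}) over the pseudo-distributions of level $T+r$.
\item\label{cond} While $\sum_{u,v\text{ active}}C_{uv}^2>\eta k^2$, and at most $T$ times: pick an active vertex uniformly, draw its value from its marginal, and condition on that value.
\item\label{round} Draw standard Gaussians $g_v$ for the active vertices, with correlations $C_{uv}/(\sigma(x_u)\sigma(x_v))$. Then put each vertex $v$ in a set~$Y$ independently, with probability $h_{x_v}(g_v)$.
\item\label{fix} If $|Y|>k$, return a uniformly random $k$-subset of~$Y$. Otherwise complete $Y$ to $k$ vertices.
\end{enumerate}

\begin{lemma}\label{local}
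If $U\leqslant1-\alpha c$ for every random vector $X\in\{0,1\}^r$ then, for every $\varepsilon>0$ and suitable $\eta,k_0$, the algorithm has ratio $\alpha-\varepsilon$.
\end{lemma}

\begin{proof}
Step~\ref{cond} preserves~(\ref{sdp}) in expectation, so $\E\delta(Y)\geqslant\alpha\cdot\opt$. If $|Y|>k$, a random $k$-subset of $Y$ covers at least $k\delta(Y)/|Y|$ in expectation. Hence $\delta(Y)/|Y|\leqslant\opt/k$, and Step~\ref{fix} loses at most $\opt\cdot(|Y|-k)/k$. It remains to show that $\E(|Y|-k)_+\leqslant\varepsilon k$.

At any time, at most $8rk$ vertices are active. Conditioning on $X_v$ lowers the expected variance of $X_u$ by $C_{uv}^2/C_{vv}\geqslant4C_{uv}^2$. So each iteration lowers the potential $\sum_uC_{uu}\in[0,k]$ by at least $4\eta k^2/(8rk)$ in expectation. The expected number of iterations is thus at most $2r/\eta$, and $T$ iterations occur with probability at most~$\eta$. If there are fewer, Cauchy--Schwarz gives $\sum_{u,v\text{ active}}|C_{uv}|\leqslant8r\sqrt\eta\,k^2$. In all cases this sum is at most $16r^2k^2$.

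Two $[0,1]$-valued functions of $\rho$-correlated standard Gaussians have covariance at most~$|\rho|$, by their Hermite expansions. Also, $\sigma(x_v)^2\geqslant1/(16r)$ for active~$v$. Given the outcome of Step~\ref{cond}, $|Y|$ therefore has mean at most $k$ and variance at most $k+16r\sum_{u,v\text{ active}}|C_{uv}|$. It follows that
$$
\E(|Y|-k)_+\leqslant\left(k+O(r^3\sqrt\eta)\,k^2\right)^{1/2},
$$
which is at most $\varepsilon k$ for small $\eta$ and large~$k_0$.
\end{proof}

We now choose the damping. In the rest of this section $r$ is large, the constants in $O(\cdot)$ are absolute, and $o(1)$ tends to $0$ as $r\to\infty$, uniformly in~$X$. Put
$$
p=\frac1{r-1},\qquad\theta=\frac{r-1}{(r-2)^2},\qquad\text{so that}\quad\theta(r-2)=\frac1{1-p}\quad\text{and}\quad1\leqslant\theta r=1+o(1).
$$
For $1/8\leqslant y\leqslant8$, let
$$
\beta(y)=\min\left\{1,\sqrt{1.9\,y}\right\},\qquad a(y)=\beta(y)\sqrt{2/y},\qquad\text{so that}\quad a(y)^2=\min\{2/y,\ 3.8\}.
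$$
For all other $y\geqslant0$, let $\beta(y)=a(y)=0$. The marginal $x$ is active if $1/8\leqslant x/p\leqslant8$, and then
\begin{equation}\label{nu}
\nu(x)=\sqrt{2\theta}\;\beta(x/p)\,\frac{\sigma(x)(1-x)}{\phi(t(x))}.
\end{equation}
We write $y_i=x_i/p$, $\beta_i=\beta(y_i)$ and $a_i=a(y_i)$.

\begin{lemma}\label{estimates}
Uniformly over active~$x$, with $\beta=\beta(x/p)$ and $a=a(x/p)$, we have $\nu(x)=o(1)$ (so $\nu$ is a damping function) and:
\begin{align}
&\E h_x'(g)=\sqrt{2\theta}\,\beta\,\sigma(x)(1-x),\qquad\E h_x''(g)=(2+o(1))\beta^2/r,\label{coef}\\
&|h_x^{(j)}(g)|\leqslant O(x)\,e^{O(|g|)}\quad\text{for }0\leqslant j\leqslant3,\label{growth}\\
&\E\big|h_x(g)/x-e^{ag-a^2/2}\big|=o(1).\label{limit}
\end{align}
\end{lemma}

\begin{proof}
Since $x=\Theta(1/r)$, we have $t\to\infty$ and $\phi(t)=(1+o(1))tx$. By~(\ref{nu}), $\nu\phi(t)=(1+o(1))ax$. So $\nu t=(1+o(1))a$ and $\nu=o(1)$, and~(\ref{coef}) follows from~(\ref{moments}).

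Let $\bar\nu=\nu/\sqrt{1-\nu^2}$ and $u=(t-\nu g)/\sqrt{1-\nu^2}$. Then
$$
h_x'(g)=\bar\nu\phi(u)=\bar\nu\phi(t)\exp\frac{2\nu tg-\nu^2t^2-\nu^2g^2}{2(1-\nu^2)},\qquad h_x''=\bar\nu u\,h_x',\qquad h_x'''=\bar\nu^2(u^2-1)h_x'.
$$
As $\bar\nu|u|=O(1+|g|)$, this proves~(\ref{growth}) for $j\geqslant1$. It also shows that $h_x'(g)/x-ae^{ag-a^2/2}$ tends to $0$ uniformly on bounded intervals. Finally, $f(g)=h_x(g)/x-e^{ag-a^2/2}$ has mean zero, so $f(g)=\E_{g'}\int_{g'}^gf'$. This gives~(\ref{growth}) for $j=0$ and, by dominated convergence,~(\ref{limit}).
\end{proof}

If some $x_i$ equals~$1$, then $U=0$; so we assume that all $x_i<1$. We shall see that the first-order approximation of $\ln U$ in the correlations is
$$
\Lambda=\sum_i\ln(1-x_i)+\theta\sum_{i\ne j}\beta_i\beta_jC_{ij}.
$$
The next lemma bounds $\Lambda$ with a slack~$S$, defined by
$$
D=r(s-c)-\sum_{i\ne j}\beta_i\beta_j\E[X_iX_j],\qquad W=\sum_i(x_i-p)^2,\qquad S=\frac Dr+\frac W{20}.
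$$
Let $m_1=\frac1r\sum_i\beta_i$. The sum $\sum_{i\ne j}\beta_i\beta_jX_iX_j$ is at most $(Z-1)_+\min\{Z,rm_1\}$. Hence
\begin{equation}\label{D}
D\geqslant\E[(Z-1)_+(r-Z)]\geqslant0\qquad\text{and}\qquad D\geqslant(1-m_1)\,r\,\E(Z-1)_+ .
\end{equation}
When all $\beta_i=1$, the inequality $D\geqslant0$ is a classical Bonferroni-type bound~\cite{kwerel}.

\begin{lemma}\label{first}
For large~$r$, $\Lambda\leqslant r\ln(1-p)+\theta r(1-c)-S$.
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{beta}
y(1-\beta(y))\leqslant(y-1)^2/5\qquad(y\geqslant0).
\end{equation}
Outside $[1/8,8]$ we have $(y-1)^2\geqslant49y/8$. On $[1/1.9,8]$ the left side is zero. On $[1/8,1/1.9]$ it equals $y(1-1.9y)/(1+\sqrt{1.9y})$. The denominator is at least~$1.4$, and $0.9y\,(1-1.9y)\leqslant(1-y)^2/4$ by the arithmetic-geometric mean inequality. Since $1.4\cdot3.6>5$, (\ref{beta}) follows.

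Let $\Delta=\sum_ix_i(1-\beta_i)$. By~(\ref{beta}), $\Delta\leqslant W/(5p)$. We have
$$
\sum_{i\ne j}\beta_i\beta_jC_{ij}=r(s-c)-D-(s-\Delta)^2+\sum_i\beta_i^2x_i^2 .
$$
Now use $(s-\Delta)^2\geqslant2rp(s-\Delta)-r^2p^2$ and $\sum_i\beta_i^2x_i^2\leqslant\sum_ix_i^2=W+2ps-rp^2$. Since $(r-1)p=1$, we obtain
$$
\sum_{i\ne j}\beta_i\beta_jC_{ij}\leqslant(r-2)(s-rp)+r(1-c)-D+\left(\frac{2r}5+1\right)W .
$$
The second derivative of $\ln(1-x)$ is at most $-1$ on $[0,1)$, so
$$
\sum_i\ln(1-x_i)\leqslant r\ln(1-p)-\frac{s-rp}{1-p}-\frac W2 .
$$
Add $\theta$ times the first inequality to the second. The terms in $s-rp$ cancel, by the choice of~$\theta$. To finish, note that $\theta\geqslant1/r$ and that $\frac12-\theta(\frac{2r}5+1)$ tends to~$\frac1{10}$.
\end{proof}

The bound of Lemma~\ref{first} can be attained. So the higher-order terms must be paid for by $S$ alone, with no additive error. We do this when $\omega$ is small.

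\begin{lemma}\label{near}
There is an absolute constant $\lambda>0$ such that, for large~$r$, $\omega\leqslant\lambda^2$ implies
$$
U\leqslant(1-p)^re^{\theta r(1-c)}.
$$
\end{lemma}

\begin{proof}
By Lemma~\ref{first}, it suffices to prove $U\leqslant e^{\Lambda+S}$. We take $\lambda\leqslant1/2$ small, and then $r$ large in terms of~$\lambda$. No implied constant depends on~$\lambda$. Indices $i,j,l$ range over the active variables.

Put $N_{ij}=rC_{ij}$ for $i\ne j$. Then $|N_{ij}|=O(1)$ and $\rho_{ij}=N_{ij}/(r\sigma_i\sigma_j)=O(|N_{ij}|)$. For such arrays let $\|N\|_q^q=r^{-2}\sum_{i\ne j}|N_{ij}|^q$, so that $\|N\|_1\leqslant\|N\|_2\leqslant\|N\|_3$.

\medskip\noindent\textit{Expansion.}
Let $\psi_i=(1-h_i)/(1-x_i)$ and $\Psi=\prod_i\psi_i(g_i)$. For $\tau\in[0,1]$, let $R(\tau)$ be the expectation of $\Psi$ when each correlation $\rho_{ij}$, $i\neq j$, is replaced by $\tau\rho_{ij}$. Then $R(0)=1$, and $U$ is $R(1)$ times the product of all $r$ numbers $1-x_1,\dots,1-x_r$. Gaussian integration by parts gives
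$$
R^{(n)}(\tau)=\E_\tau\Big[\Big(\sum_{i<j}\rho_{ij}\partial_i\partial_j\Big)^n\Psi\Big].
$$
By~(\ref{coef}),
$$
A_i:=\E\psi_i'=-\sqrt{2\theta}\,\beta_i\sigma_i=O(1/r),\qquad B_i:=\E\psi_i''=-(2+o(1))\beta_i^2/r .
$$
At $\tau=0$ the Gaussians are independent. Hence $R'(0)=\theta\sum_{i\ne j}\beta_i\beta_jC_{ij}=O(\|N\|_1)$ and $R''(0)=R'(0)^2+Q(N)$, where
\begin{equation}\label{Q}
Q(N)=\sum_{i<j}\rho_{ij}^2\,(B_iB_j-A_i^2A_j^2)+\sum_{i,j,l\text{ distinct}}\rho_{ij}\rho_{il}\,(B_i-A_i^2)A_jA_l .
\end{equation}
With the marginals fixed, $Q$ is a quadratic form in~$N$. Its coefficients are $O(r^{-2})$ in the first sum and $O(r^{-3})$ in the second. By Cauchy--Schwarz, its bilinear form is $O(\|N\|_2\|N'\|_2)$.

A term of $R'''(\tau)$ is given by three pairs of indices. Suppose that they involve $m$ distinct indices. The undifferentiated factors of $\Psi$ have product at most $(1-8p)^{-r}=O(1)$. So, by~(\ref{growth}), the expected derivative of $\Psi$ is $O(r^{-m})$. Bound the product of the three entries of $|N|$ by the mean of their cubes, and sum over the finitely many intersection patterns of three pairs. This gives $R'''(\tau)=O(\|N\|_3^3)$.

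Taylor's formula now yields $R(1)=e^{R'(0)}\left(1+Q(N)/2+O(\|N\|_3^3)\right)$, and so
\begin{equation}\label{taylor}
U\leqslant\exp\left(\Lambda+Q(N)/2+O(\|N\|_3^3)\right).
\end{equation}

\medskip\noindent\textit{The array $N$ is almost constant.}
Let $\pi=\Pr[Z>r/2]$ and $z=r(\pi-p^2)$. Since $r\pi\leqslant2\omega$, we have $|z|\leqslant3\lambda^2$. Write $N_{ij}=z+N^{(1)}_{ij}+N^{(2)}_{ij}+N^{(3)}_{ij}$, where
\begin{align*}
N^{(1)}_{ij}&=r\,\E[X_iX_j;Z\leqslant\lambda r],\\
N^{(2)}_{ij}&=r\,\E[X_iX_j-\mathbf 1_{Z>r/2};Z>\lambda r],\\
N^{(3)}_{ij}&=r\,(p^2-x_ix_j).
\end{align*}
\begin{itemize}
\item The entries of $N^{(1)}$ are $O(1)$. If $Z\leqslant\lambda r$, then $Z(Z-1)\leqslant2\lambda(Z-1)_+(r-Z)$. So~(\ref{D}) gives $\|N^{(1)}\|_1\leqslant2\lambda S$.
\item The entries of $N^{(2)}$ have absolute value at most $r\Pr[Z>\lambda r]\leqslant\omega/\lambda\leqslant\lambda$. The sum $\sum_{i\ne j}|X_iX_j-\mathbf 1_{Z>r/2}|$ is at most $Z(Z-1)$ if $Z\leqslant r/2$, and at most $(r-Z)(r+Z-1)$ otherwise. In both cases it is at most $4(Z-1)_+(r-Z)$. So $\|N^{(2)}\|_1\leqslant4S$.
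\item We have $|N^{(3)}_{ij}|=O(|x_i-p|+|x_j-p|)$, so $\|N^{(3)}\|_2^2=O(W/r)=O(S/r)$.
\end{itemize}
Altogether $\|N-z\|_2^2=O(\lambda S)$. As $N-z$ has bounded entries, also $\|N\|_3^3=O(|z|^3+\lambda S)$.

\medskip\noindent\textit{The constant part.}
Let $m_2=\frac1r\sum_i\beta_i^2/y_i$; then $m_1^2/8\leqslant m_2\leqslant1.9$. Substitute $\rho_{ij}=z/(r\sigma_i\sigma_j)$ in~(\ref{Q}) and use $r\sigma_i^2=(1+o(1))y_i$. The first sum becomes $(2m_2^2+o(1))z^2$ and the second $(-4m_1^2m_2+o(1))z^2$. Passing from the constant array $z$ to $N$ changes $Q$ by $O(|z|\sqrt{\lambda S}+\lambda S)$. Thus~(\ref{taylor}) gives
\begin{equation}\label{second}
\ln U\leqslant\Lambda+m_2(m_2-2m_1^2)\,z^2+O(\sqrt\lambda)\,(z^2+S).
\end{equation}

If $m_1\geqslant0.99$, then $m_2(m_2-2m_1^2)\leqslant-0.12\cdot0.06$. For small~$\lambda$, (\ref{second}) gives $\ln U\leqslant\Lambda+S$.

If $m_1<0.99$, the second inequality of~(\ref{D}) gives $D/r\geqslant0.01\,\pi(r/2-1)$, so $r\pi=O(S)$. Moreover, at least $0.01r$ of the $r$ variables have $\beta<1$, and each of them contributes at least $(9p/19)^2$ to~$W$. So $rp^2=O(S)$. Hence $|z|=O(S)$ and $z^2=O(\lambda^2S)$. For small~$\lambda$, (\ref{second}) again gives $\ln U\leqslant\Lambda+S$.
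\end{proof}

When $\omega$ is not small, we use H\"older's inequality to reduce the question to one variable. For $v\geqslant0$, let $L_v=e^{\sqrt v\,g-v/2}$ and $F(y,v)=\E e^{-yL_v}$.

\begin{lemma}\label{lognormal}
For all $y\geqslant0$ and $q\in[0,1]$, we have $\ln F(y,a(y)^2q)\leqslant-y(1-q)$. For every $q_0\in(0,1]$ there is $\kappa>0$ such that, whenever $q\geqslant q_0$, the right side can be lowered by~$\kappa y$.
\end{lemma}

\begin{proof}
Let $v>0$ and $L=L_v$. Gaussian integration by parts gives $\partial_vF=\frac{y^2}2\E[L^2e^{-yL}]$. A shift of the Gaussian shows that $\E f(L)=\E[Lf(1/L)]$ for bounded~$f$. Hence
$$
2\,\E\big[(1-L^2)e^{-yL}\big]=\E\Big[(1-L^2)\Big(e^{-yL}-\frac{e^{-y/L}}L\Big)\Big].
$$
Suppose that $y\geqslant1/2$. Then $y(L-1/L)-\ln L$ has the sign of $L-1$, so the integrand on the right is positive for $L\ne1$. Thus $\partial_v\ln F<y^2/2$, and $\ln F(y,v)<-y+y^2v/2$.

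For $0<y<1/2$, Jensen's inequality gives $F(y,v)\leqslant F(1/2,v)^{2y}$, so $\ln F(y,v)<-y+yv/4$.

Since $a(y)^2\leqslant\min\{2/y,4\}$, the claimed inequality holds strictly on $[1/8,8]\times(0,1]$. Compactness of $[1/8,8]\times[q_0,1]$ provides~$\kappa$ there. If $q=0$ or $y\notin[1/8,8]$, then $\ln F=-y$, and any $\kappa\leqslant q_0$ works.
\end{proof}

\begin{lemma}\label{far}
For every $\lambda\in(0,1)$ there is $\kappa'>0$ such that $s\leqslant11$ and $\omega\geqslant\lambda^2$ imply $U\leqslant e^{-c-\kappa'}+o(1)$.
\end{lemma}

\begin{proof}
Let $M=\sum_ix_ie^{a_ig_i-a_i^2/2}$, where an inactive variable contributes~$x_i$. By~(\ref{limit}),
$$
U\leqslant\E e^{-\sum_ih_i(g_i)}\leqslant\E e^{-M}+o(1).
$$
Take independent centered Gaussians $G_\xi$, $\xi\in\{0,1\}^r$, of variances $\Pr[X=\xi]$. We may realize $g_i$ as $\sigma_i^{-1}\sum_\xi(\xi_i-x_i)G_\xi$. Let $\tilde g_i$ be the part of this sum in which $\xi$ has more than $\sqrt r$ ones. Put $\tilde\rho_{ij}=\E[\tilde g_i\tilde g_j]$ and $q_i=\tilde\rho_{ii}\in[0,1]$. The conditional expectation of $M$ given these $G_\xi$ is
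$$
\tilde M=\sum_ix_ie^{a_i\tilde g_i-a_i^2q_i/2}.
$$
We have $\sigma_i\sigma_j(\rho_{ij}-\tilde\rho_{ij})=\E[(X_i-x_i)(X_j-x_j);Z\leqslant\sqrt r]$. Therefore
\begin{align*}
\E(M-\tilde M)^2&=\sum_{i,j\text{ active}}x_ix_j\left(e^{a_ia_j\rho_{ij}}-e^{a_ia_j\tilde\rho_{ij}}\right)\\
&\leqslant O(1/r)\,\E\big[(Z+s)^2;Z\leqslant\sqrt r\big]=O(r^{-1/2}).
\end{align*}
So we may replace $M$ by $\tilde M$ at a cost of~$o(1)$.

For inactive~$i$, choose $q_i\in[0,1]$ with $x_iq_i=\E[X_i;Z>\sqrt r]$. For active~$i$ the same equation holds up to $O(r^{-2})$. Thus $\sum_ix_iq_i=\omega+o(1)$. H\"older's inequality with $r$ equal exponents, together with $rx_i\geqslant y_i$, gives
$$
\E e^{-\tilde M}\leqslant\prod_{i=1}^rF(y_i,a_i^2q_i)^{1/r}.
$$
Apply Lemma~\ref{lognormal} with $q_0=\lambda^2/22$. The variables with $q_i\geqslant q_0$ have total marginal at least $\omega-q_0s-o(1)\geqslant\lambda^2/2-o(1)$. Consequently,
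$$
\ln\E e^{-\tilde M}\leqslant-(s-\omega)-\kappa\lambda^2/2+o(1).
$$
Finally, $s-\omega\geqslant\Pr[1\leqslant Z\leqslant\sqrt r]\geqslant c-11/\sqrt r$.
\end{proof}

\section{\ldots its ratio~\ldots}\label{ratio}

We can now assemble the main result.

\begin{theorem}\label{main}
There is a constant $r_0$ such that, for every fixed $r\geqslant r_0$ and $\varepsilon>0$, \mkvc{} in weighted hypergraphs of rank~$r$ has a randomized polynomial algorithm of ratio $\alpha_r-\varepsilon$.
\end{theorem}

\begin{proof}
We use the damping~(\ref{nu}). By Lemma~\ref{local}, we must show that $U\leqslant1-\alpha_rc$ for every~$X$. Since $\alpha_r\to1-1/e$, we may assume that $\alpha_r\leqslant2/3$. Recall that
\begin{equation}\label{chord}
e^{-c}\leqslant1-(1-1/e)\,c\qquad(0\leqslant c\leqslant1),
\end{equation}
with strict inequality for $0<c<1$. Let $\lambda$ be the constant of Lemma~\ref{near}. There are four cases.

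\subsubsection*{Large marginals: $s>11$}
The active marginals sum to at most $8rp\leqslant9$, so the inactive ones sum to at least~$2$. Hence $U\leqslant e^{-2}<1-\alpha_r$.

\subsubsection*{Small value: $c\leqslant c_0$}
By~(\ref{growth}) and Cauchy--Schwarz, $\E[h_i(g_i)h_j(g_j)]\leqslant K_0x_ix_j$ for an absolute constant $K_0\geqslant1$. The number of vertices of the edge selected in Step~\ref{round} thus has mean $s$ and second moment at most $s+K_0s^2$. It follows that
$$
1-U\geqslant\frac s{1+K_0s}\geqslant\frac c{1+K_0c}.
$$
This is at least $2c/3$ when $c\leqslant c_0:=1/(2K_0)$.

\subsubsection*{Much multiple covering: $s\leqslant11$ and $\omega\geqslant\lambda^2$}
Lemma~\ref{far} and~(\ref{chord}) give $U\leqslant1-(1-1/e)c-(1-e^{-\kappa'})/e+o(1)$. For large~$r$ this is below $1-\alpha_rc$.

\subsubsection*{The tight case: $c\geqslant c_0$ and $\omega\leqslant\lambda^2$}
Lemma~\ref{near} gives $U\leqslant(1-\alpha_r)e^{\theta r(1-c)}$. This bound is convex in~$c$ and equals $1-\alpha_rc$ at $c=1$. At $c=c_0$ it is below $1-\alpha_rc_0$ for large~$r$, because~(\ref{chord}) is strict there. Hence it is at most $1-\alpha_rc$ on all of $[c_0,1]$.
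\end{proof}

Negations cost nothing, so the result extends to the satisfiability problem studied in~\cite{svir}.

\begin{corollary}\label{sat}
For every sufficiently large fixed~$r$ and every $\varepsilon>0$, weighted \textsc{max sat} with at most $r$ literals per clause and at most $k$ true variables has a randomized polynomial algorithm of ratio $\alpha_r-\varepsilon$.
\end{corollary}

\begin{proof}
Use the satisfied weight as the objective in~(\ref{sdp}). Define $\nu$ by~(\ref{nu}) on $[0,1/2]$ and extend it by $\nu(1-x)=\nu(x)$. Step~\ref{round} then treats a negative literal exactly as a variable with the marginal and covariances of that literal. Tautologies are always satisfied. A clause containing a literal of marginal at least $1-8p$ is satisfied with probability at least $1-8p\geqslant\alpha_r$. For every other clause, the proof of Theorem~\ref{main} applies unchanged.

In Step~\ref{fix}, do not complete~$Y$. Passing to a random $k$-subset keeps each satisfied clause satisfied with probability at least $k/|Y|$. This is all that Lemma~\ref{local} uses about that step.
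\end{proof}

For small ranks, a simpler damping still beats linear programming.

\begin{theorem}\label{small}
For every fixed $r\geqslant2$, \mkvc{} in weighted hypergraphs of rank~$r$ has a randomized polynomial algorithm whose ratio is a constant larger than~$\gamma_r$.
\end{theorem}

\begin{proof}
Let $\nu$ be a small constant $\nu_0$ on $[\frac1{2r},\frac23]$ and zero elsewhere. If $c<1/(2r)$, no variable is active. Then $1-U\geqslant1-e^{-c}\geqslant7c/8$, whereas $\gamma_r\leqslant3/4$.

The distributions with $c\geqslant1/(2r)$ form a compact set. On it,
$$
\prod_i(1-x_i)\leqslant(1-c/r)^r\leqslant1-\gamma_rc,
$$
with equality throughout only when $X$ is a uniformly random unit vector. For active~$x$, the function $h_x(g)-x$ has mean zero and equals $\nu_0\phi(t(x))g+O_r(\nu_0^2(1+g^2))$. Hence
$$
U=\prod_i(1-x_i)+\nu_0^2\sum_{i<j\text{ active}}\rho_{ij}\,\phi(t(x_i))\,\phi(t(x_j))\prod_{l\ne i,j}(1-x_l)+O_r(\nu_0^3).
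$$
For the random unit vector, $\rho_{ij}=-1/(r-1)$. So the coefficient of $\nu_0^2$ is below a negative constant on an open neighborhood of that distribution. Outside this neighborhood, $1-\gamma_rc-\prod_i(1-x_i)$ is at least a positive constant. For small $\nu_0$ we obtain $U\leqslant1-\gamma_rc-\varepsilon_r$ on the whole compact set, with $\varepsilon_r>0$. Lemma~\ref{local} concludes.
\end{proof}

\section{\ldots and its optimality under the Unique Games Conjecture}\label{hardness}

A unique game is a bipartite graph with a permutation $\pi_{uv}$ of an alphabet $\Gamma$ on each edge $(u,v)$. A labeling $b$ satisfies this edge if $\pi_{uv}(b(v))=b(u)$. UGC states that, for every $\eta>0$ and some~$\Gamma$, it is \textbf{NP}-hard to distinguish games in which a fraction $1-\eta$ of the edges can be satisfied from games in which at most a fraction $\eta$ can. A proof of UGC is announced in~\cite{ugt}; we keep the hypothesis explicit.

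We may assume that the right endpoint of a random edge is uniform. Indeed, replace each right vertex $v$ by $\deg(v)$ copies, and send each sampled edge to a random copy. This does not change the value of the game.

For $f:[q]^\Gamma\to[0,1]$, let $\Inf^{\leqslant d}_b(f)$ be the sum of the squared norms of the Efron--Stein components of $f$ that have degree at most $d$ and involve coordinate~$b$. These influences are convex in~$f$, are at most~$1$, and sum to at most~$d$.

\begin{fact}[Mossel~\cite{mossel}; see~\cite{am}]\label{inv}
Let $\mu$ be a distribution of full support on $[q]^\ell$ whose coordinates are uniform and pairwise independent, and let $\varepsilon>0$. There are $d,\tau>0$ such that the following holds for every~$\Gamma$. Draw $\xi^1,\dots,\xi^\ell\in[q]^\Gamma$ with the tuples $(\xi^1_b,\dots,\xi^\ell_b)$, $b\in\Gamma$, independent and distributed as~$\mu$. If all influences $\Inf_b^{\leqslant d}$ of $f_1,\dots,f_\ell:[q]^\Gamma\to[0,1]$ are at most~$\tau$, then $|\E\prod_jf_j(\xi^j)-\prod_j\E f_j|\leqslant\varepsilon$.
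\end{fact}

\begin{theorem}\label{hard}
Assume UGC. For all fixed $\ell\geqslant3$ and $\varepsilon>0$, it is \textbf{NP}-hard to approximate \mkvc{} in weighted hypergraphs of rank~$\ell$ within $\alpha_\ell+\varepsilon$.
\end{theorem}

\begin{proof}
Let $q=\ell-1$. With probability $1/q^2$, give the symbol $1$ to all $\ell$ coordinates. Otherwise give it to one random coordinate, and give the others independent uniform symbols of $\{2,\dots,q\}$. A given coordinate equals $1$ with probability $q^{-2}+(1-q^{-2})/(q+1)=1/q$, and two given coordinates both equal $1$ with probability~$1/q^2$. So the coordinates are uniform and pairwise independent. Mix this distribution with the uniform one, taken with weight~$\varepsilon$, to get~$\mu$. Let $d,\tau$ be given by Fact~\ref{inv}.

The vertices of $H$ are the pairs $(v,\xi)$, where $v$ is a right vertex of the game and $\xi\in[q]^\Gamma$. We set $k=|V|/q$. To sample an edge of~$H$, draw the left endpoint $u$ of a random edge of the game, then $\ell$ independent edges $(u,v_j)$ conditioned on~$u$, and $\xi^1,\dots,\xi^\ell$ as in Fact~\ref{inv}. The edge is $\{(v_j,\xi^j\circ\pi_{uv_j}):j\leqslant\ell\}$, and its weight is its probability.

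If a labeling $b$ satisfies a fraction $1-\eta$ of the game, then the $k$ vertices $(v,\xi)$ with $\xi_{b(v)}=1$ cover weight at least $1-\ell\eta-\varepsilon$.

Now suppose that the game has value at most~$\eta$, and let $|K|=k$. Let $f_v(\xi)$ indicate that $(v,\xi)\notin K$, and put $f_u(\xi)=\E_{v\mid u}f_v(\xi\circ\pi_{uv})$. The uncovered weight is $\E_u\E\prod_jf_u(\xi^j)$. Call $u$ \emph{influential} if $\Inf_b^{\leqslant d}(f_u)>\tau$ for some~$b$, and label it by such a~$b$. By convexity, coordinate $\pi_{uv}^{-1}(b)$ then has influence at least $\tau/2$ on $f_v$ for at least a fraction $\tau/2$ of the edges $(u,v)$. Each $f_v$ has at most $2d/\tau$ coordinates of such influence; label $v$ by a random one. This shows that $\Pr[u\text{ influential}]\leqslant4d\eta/\tau^2$, which is at most $\varepsilon$ for small~$\eta$.

By Fact~\ref{inv} and Jensen's inequality, the uncovered weight is at least
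$$
\E_u(\E f_u)^\ell-2\varepsilon\geqslant(1-1/q)^\ell-2\varepsilon=1-\alpha_\ell-2\varepsilon .
$$
Taking $\eta\leqslant\varepsilon/\ell$ and rescaling $\varepsilon$ proves the theorem.
\end{proof}

\section{Back to color classes}\label{colors}

A hypergraph is \emph{$r$-partite} if it is given with color classes $V_1,\dots,V_r$ that partition~$V$, each meeting every edge at most once. The classes let us create negative correlations directly, without semidefinite programming.

\begin{theorem}\label{partite}
There are constants $K_1,K_2>0$ such that, for every sufficiently large fixed~$r$, \mkvc{} in weighted $r$-partite hypergraphs has a randomized polynomial algorithm of ratio $1-1/e+K_1/\sqrt r$ and, assuming UGC, is \textbf{NP}-hard to approximate within $1-1/e+K_2/\sqrt r$.
\end{theorem}

\begin{proof}
\textit{The algorithm.} For $x\in[0,1]^V$, let $G(x)=\sum_ew_e(1-\prod_{v\in e}(1-x_v))$. If $\sum_vx_v\leqslant k$, pipage rounding~\cite{as} finds $k$ vertices covering at least~$G(x)$. By concavity along rays, $G(\tau x)\geqslant\tau G(x)$ for $\tau\in[0,1]$.

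By linear programming, find $x\in[0,1]^V$ with $\sum_vx_v\leqslant k$ and $\sum_ew_ez_e\geqslant\opt$, where $z_e=\min\{1,\sum_{v\in e}x_v\}$. Let $q=\lceil\sqrt r\,\rceil$. Call $v$ \emph{light} if $x_v\leqslant1/(2q)$, and \emph{heavy} otherwise. Let $k_i$ be $k/r^2$ plus the sum of $x_v$ over the light vertices of~$V_i$. These numbers fall in $O(\log r)$ dyadic ranges. So we can group the classes into at most $r/q+O(\log r)$ blocks, each consisting of at most $q$ classes whose values $k_i$ are within a factor~$2$.

Independently in each block, select one class $i$ with probability $p_i$ proportional to~$k_i$; then $p_i\geqslant1/(2q)$. Set $x'_v=x_v/p_i$ for the light vertices of the selected classes, $x'_v=0$ for the other light vertices, and $x'_v=x_v$ for the heavy ones. Then $x'\in[0,1]^V$. The light vertices of a block receive at most the sum of its numbers~$k_i$, so $\sum_vx'_v\leqslant(1+1/r)k$.

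For an edge~$e$, the expectation of $\prod_{v\in e}(1-x'_v)$ is a product of factors $1-\zeta$. There is one factor per block, where $\zeta$ is the sum of $x_v$ over the light vertices of $e$ in that block. There is also one per heavy vertex $v\in e$, where $\zeta=x_v$. Keep the block factors and the heavy factors, but only $2q$ of the latter if there are more. At most $R=O(\sqrt r)$ factors remain, and their numbers $\zeta$ sum to at least~$z_e$. So the product is at most $(1-z_e/R)^R\leqslant1-\gamma_Rz_e$.

Rounding $x'/(1+1/r)$ therefore gives ratio $\gamma_R/(1+1/r)=1-1/e+\Omega(1/\sqrt r)$.

\medskip\noindent\textit{The hardness.} Use the reduction of Theorem~\ref{hard} with $\ell=\lfloor\sqrt r\rfloor$. Take $r$ copies of its vertex set as color classes, and multiply $k$ by~$r$. Place the $\ell$ vertices of each sampled edge in a uniformly random sequence of distinct classes. A good labeling covers the same weight as before.

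If the game has small value, a solution now defines one function $f_{u,i}$ for each left vertex $u$ and class~$i$. Apply the influence argument to each class, with $\eta$ smaller by a factor~$r$. The uncovered weight is then at least $\E\prod_j(1-m_{u,i_j})-2\varepsilon$, where $m_{u,i}=1-\E f_{u,i}$ and $i_1,\dots,i_\ell$ are the chosen classes.

Let $m_u=\frac1r\sum_im_{u,i}$, so that $\E_um_u=1/(\ell-1)$. Given $u$ and the earlier classes, the expectation of $m_{u,i_j}$ is at most $rm_u/(r-\ell)$. By Jensen's inequality,
$$
\E\prod_j(1-m_{u,i_j})\geqslant\E_u\left(1-\frac{rm_u}{r-\ell}\right)_+^\ell\geqslant\left(1-\frac r{(r-\ell)(\ell-1)}\right)^\ell=\frac1e-O\left(\frac1{\sqrt r}\right).
$$
Taking $\varepsilon\leqslant1/r$ finishes the proof.
\end{proof}

\end{document}
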